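\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\bx}{\hspace*{\fill}$\Box$}

\begin{document}
\title{A Short Proof of the Unified Utility-Privacy\\ Trade-off for Finite Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In privacy-constrained source coding, a database is compressed so that its public attributes can be reproduced while its private attributes remain uncertain. Extending work of Yamamoto (1983), Shinohara and Yagi (2021) gave one expression for the achievable region of coding rate, utility, and privacy when the encoder observes the public attributes and any subset of the private ones. We give a short, self-contained proof of their theorem in its original setting of stationary memoryless sources, finite alphabets, and deterministic codes. The converse part and the privacy analysis of the direct part both follow from one two-sided inequality, valid for every code. It says that the privacy of a code is at most the single-letter privacy of its average joint type, and falls short of it by at most the excess rate of the code. A greedy codebook then completes the direct part. Only basic properties of entropy and the weak law of large numbers are used.
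\end{abstract}

\section{Introduction}\label{sec:intro}

A released database should be useful without disclosing much about the private information correlated with it. Yamamoto \cite{yam} formulated this requirement as a source coding problem. He determined the trade-off among coding rate, utility, and privacy when the encoder observes (i) all attributes or (ii) the public attributes alone. Sankar et al.\ \cite{srp} studied the problem with side information. Shinohara and Yagi \cite{sy} treated an encoder that observes (iii) the public attributes and an arbitrary subset of the private ones, and obtained a unified expression covering all three cases. They later extended the model in \cite{sy2}.

The laborious step in proving this expression is the lower bound on privacy in the direct part. In \cite{sy}, each encoding cell is trimmed to its typical part, the posterior probabilities in the trimmed cell are estimated by counting, and the effect of trimming is controlled in variational distance. The shortest earlier route that we know is that of Kittichokechai and Caire \cite{kc}, which builds on the scheme of Villard and Piantanida \cite{vp}. Their Corollary~2 on remote sources yields the same region when the side information is removed. That proof uses the chain rule in place of posterior probabilities. It still needs the covering lemma, the joint typicality of the private sequence with the codeword, an entropy bound based on the size of a conditionally typical set, and a separate converse.

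In this paper, we show that the privacy analysis needs no typicality at all. To each code we attach its average joint type $q_n$, with single-letter rate $R(q_n)$ and single-letter privacy $E(q_n)$. The actual rate $r_n$ and privacy $e_n$ of the code always satisfy
\begin{align}
0\le E(q_n)-e_n\le r_n-R(q_n). \label{eq:intro}
\end{align}
This is proved by applying the usual single-letterization twice. The converse part can be read off from \eqref{eq:intro}. For the direct part, it suffices to bring $q_n$ close to a target distribution $q$ at a rate close to $R(q)$. This task does not involve privacy, and a greedy choice of codewords accomplishes it.

The simplification lies in using \eqref{eq:intro} for both parts, and the ingredients have precedents. The chain-rule decomposition in its proof appears in \cite[Appendix~A]{kc}. Schieler and Cuff \cite{sc} used the tightness of the converse inequalities to show that good coordination codes resemble a memoryless backward channel in normalized divergence, provided that this channel has no zero entry. They also suggested applications to secrecy. Inequality \eqref{eq:intro} can be viewed as a finite-length entropy version of their observation that needs no positivity assumption. The statement of our Lemma~\ref{lem:code} is known from empirical coordination \cite{cpc}. Our proof of it combines greedy covering, as in \cite{lov}, with Shannon's threshold on the information density \cite{sha}. Rate-distortion codes were constructed without random coding by Wolfowitz \cite{wol}; see also \cite{ito}. None of these results is assumed below.

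\section{Notation and System Model}

We use the model of \cite{sy}. All alphabets, including the reproduction alphabet, are finite. Logarithms are to base $2$.

\subsection{Source}

An entry of the database has attributes $X_l\in\mathcal{X}_l$ indexed by $l\in\mathcal{K}=\{1,\ldots,K\}$. For $\mathcal{A}\subseteq\mathcal{K}$, we write $X_{\mathcal{A}}=(X_l)_{l\in\mathcal{A}}$ and denote its alphabet by $\mathcal{X}_{\mathcal{A}}$. The set $\mathcal{K}$ is partitioned into the public (revealed) indices $\mathcal{R}$ and the private (hidden) indices $\mathcal{H}$. The database $X_{\mathcal{K}}^n$ consists of $n$ independent entries with a common distribution $p_{X_{\mathcal{K}}}$. The attributes available to the encoder form the encoded set $\mathcal{E}$, where $\mathcal{R}\subseteq\mathcal{E}\subseteq\mathcal{K}$. We put $\mathcal{E}^{\mathrm c}=\mathcal{K}\setminus\mathcal{E}$.

\subsection{Encoder and Decoder}

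A code of length $n$ is a pair of deterministic maps
\begin{align}
f_n&:\ \mathcal{X}_{\mathcal{E}}^n\to\{1,\ldots,M_n\},\\
g_n&:\ \{1,\ldots,M_n\}\to\hat{\mathcal{X}}_{\mathcal{R}}^n.
\end{align}
The transmitted index is $J_n=f_n(X_{\mathcal{E}}^n)$, and the reproduction is $\hat X_{\mathcal{R}}^n=g_n(J_n)$.

\subsection{Measures of Coding Rate, Utility, and Privacy}

Fix a distortion function $d:\mathcal{X}_{\mathcal{R}}\times\hat{\mathcal{X}}_{\mathcal{R}}\to[0,\infty)$. The coding rate, utility, and privacy of a code are measured by
\begin{align}
r_n&\coloneqq\frac1n\log M_n,\\
u_n&\coloneqq\frac1n\sum_{i=1}^n\mathbb{E}[d(X_{\mathcal{R},i},\hat X_{\mathcal{R},i})],\\
e_n&\coloneqq\frac1n H(X_{\mathcal{H}}^n|J_n).
\end{align}

\section{Problem Formulation and Main Theorem}

\subsection{Achievable Region}

\begin{dfn}\label{dfn:ach}
We call $(R,D,E)\in[0,\infty)^3$ {\bf achievable} if, for each $\epsilon>0$, some sequence of codes has
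\begin{align}
r_n\le R+\epsilon,\quad u_n\le D+\epsilon,\quad e_n\ge E-\epsilon \label{eq:ach}
\end{align}
for all large $n$. The {\bf achievable region} $\mathcal{C}(\mathcal{E})$ is the closure of the set of these tuples. \bx
\end{dfn}

The restriction to nonnegative tuples is implicit in \cite{sy}. It loses nothing, since every $E\le0$ makes the privacy constraint vacuous.

\subsection{Main Theorem}

\begin{dfn}\label{dfn:region}
Let $\mathcal{S}^*(\mathcal{E})$ be the set of tuples $(R,D,E)$ such that
\begin{align}
R&\ge I(X_{\mathcal{E}};\hat X_{\mathcal{R}}),\nonumber\\
D&\ge\mathbb{E}[d(X_{\mathcal{R}},\hat X_{\mathcal{R}})],\nonumber\\
0\le E&\le H(X_{\mathcal{H}}|\hat X_{\mathcal{R}})
\end{align}
under some distribution $p(x_{\mathcal{E}},x_{\mathcal{E}^{\mathrm c}})p(\hat x_{\mathcal{R}}|x_{\mathcal{E}})$ whose first factor is the source distribution. \bx
\end{dfn}

\begin{thm}[Shinohara and Yagi {\cite[Theorem~2]{sy}}]\label{thm:main}
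For every stationary memoryless source with finite source and reproduction alphabets, and every $\mathcal{E}$ with $\mathcal{R}\subseteq\mathcal{E}\subseteq\mathcal{K}$,
\begin{align}
\mathcal{C}(\mathcal{E})=\mathcal{S}^*(\mathcal{E}).
\end{align}
\bx
\end{thm}

\begin{rem}
The choices $\mathcal{E}=\mathcal{K}$ and $\mathcal{E}=\mathcal{R}$ give the two regions of Yamamoto \cite{yam}. Both the source distribution and the test channel may have zero entries. \bx
\end{rem}

\section{Proof of Main Theorem (Theorem \ref{thm:main})}

\subsection{Proof Preliminaries}

We abbreviate
\begin{align}
X\coloneqq X_{\mathcal{E}},\qquad S\coloneqq X_{\mathcal{H}},\qquad Y\coloneqq\hat X_{\mathcal{R}},
\end{align}
and write $\mathcal{X}$ and $\mathcal{Y}$ for the alphabets of $X$ and $Y$. The variables $X$ and $S$ may share attributes. Since $\mathcal{R}\subseteq\mathcal{E}$, we may regard $d$ as a function on $\mathcal{X}\times\mathcal{Y}$.

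Let $\mathcal{P}$ be the set of distributions $q$ on $\mathcal{X}\times\mathcal{Y}$ whose first marginal is $p_X$. For $q\in\mathcal{P}$, let $(S,X,Y)\sim p_{S|X}(s|x)q(x,y)$, where $p_{S|X}(\cdot|x)$ is arbitrary if $p_X(x)=0$, and put
\begin{align}
R(q)&\coloneqq I(X;Y),\nonumber\\
D(q)&\coloneqq\mathbb{E}[d(X,Y)],\nonumber\\
E(q)&\coloneqq H(S|Y).
\end{align}
These distributions of $(S,X,Y)$ are exactly those allowed in Definition~\ref{dfn:region}. Hence $(R,D,E)\in\mathcal{S}^*(\mathcal{E})$ if and only if
\begin{align}
R\ge R(q),\quad D\ge D(q),\quad 0\le E\le E(q) \label{eq:member}
\end{align}
for some $q\in\mathcal{P}$. The three functions are continuous on the compact set $\mathcal{P}$, so $\mathcal{S}^*(\mathcal{E})$ is closed.

\begin{dfn}
The joint type $P_{x^ny^n}(x,y)$ is the fraction of indices $i$ with $(x_i,y_i)=(x,y)$. The {\bf average joint type} of a code is
\begin{align}
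q_n(x,y)&\coloneqq\mathbb{E}[P_{X^nY^n}(x,y)]\nonumber\\
&=\frac1n\sum_{i=1}^n\Pr\{X_i=x,Y_i=y\}, \label{eq:qn}
\end{align}
where $Y^n=g_n(f_n(X^n))$. Since each $X_i$ has distribution $p_X$, we have $q_n\in\mathcal{P}$. \bx
\end{dfn}

\begin{lem}\label{lem:key}
Every code of every length $n$ satisfies $u_n=D(q_n)$ and
\begin{align}
0\le E(q_n)-e_n\le r_n-R(q_n). \label{eq:key}
\end{align}
\end{lem}

{\it Proof:} Let $Q$ be uniform on $\{1,\ldots,n\}$ and independent of the source. The source is memoryless, so the distribution of $S_i$ given $X^n$ is $p_{S|X}(\cdot|X_i)$. As $Y_i$ is a function of $X^n$, averaging over $i$ gives
\begin{align}
(S_Q,X_Q,Y_Q)\sim p_{S|X}(s|x)\,q_n(x,y). \label{eq:law}
\end{align}
In particular, $u_n=\mathbb{E}[d(X_Q,Y_Q)]=D(q_n)$.

Each $Y_i$ is a function of $J_n$. By the chain rule, and because conditioning does not increase entropy,
\begin{align}
H(S^n|J_n)&\le\sum_{i=1}^nH(S_i|Y_i)\nonumber\\
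&=nH(S_Q|Y_Q,Q)\le nH(S_Q|Y_Q). \label{eq:first}
\end{align}
This is the left inequality in \eqref{eq:key}. The same steps give
\begin{align}
H(X^n|S^n,J_n)&\le\sum_{i=1}^nH(X_i|S_i,Y_i)\nonumber\\
&\le nH(X_Q|S_Q,Y_Q). \label{eq:second}
\end{align}
Therefore,
\begin{align}
e_n&=\tfrac1nH(S^n,X^n|J_n)-\tfrac1nH(X^n|S^n,J_n)\nonumber\\
&\stackrel{\rm(a)}{\ge}H(S_Q,X_Q)-r_n-H(X_Q|S_Q,Y_Q)\nonumber\\
&\stackrel{\rm(b)}{=}I(S_Q,X_Q;Y_Q)+H(S_Q|Y_Q)-r_n\nonumber\\
&\stackrel{\rm(c)}{=}R(q_n)+E(q_n)-r_n,
\end{align}
where
\begin{itemize}
\item[(a)] uses $H(S^n,X^n)=nH(S_Q,X_Q)$, $H(J_n)\le nr_n$, and \eqref{eq:second},
\item[(b)] is the chain rule,
\item[(c)] uses \eqref{eq:law}, under which $S_Q$--$X_Q$--$Y_Q$ is a Markov chain.
\end{itemize}
This is the right inequality in \eqref{eq:key}. \bx

\subsection{Proof of Converse Part}

Let $(R,D,E)$ be achievable, let $\epsilon>0$, and take a code satisfying \eqref{eq:ach}. Lemma~\ref{lem:key} gives $r_n\ge R(q_n)$, $u_n=D(q_n)$, and $e_n\le E(q_n)$. By \eqref{eq:member} with $q=q_n$,
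\begin{align}
(R+\epsilon,\ D+\epsilon,\ \max\{E-\epsilon,0\})\in\mathcal{S}^*(\mathcal{E}).
\end{align}
Since $\mathcal{S}^*(\mathcal{E})$ is closed, letting $\epsilon\to0$ and then taking the closure yields $\mathcal{C}(\mathcal{E})\subseteq\mathcal{S}^*(\mathcal{E})$. \bx

\subsection{Proof of Direct Part (Achievability)}

By Lemma~\ref{lem:key}, only the rate and the average joint type have to be controlled.

\begin{lem}\label{lem:code}
For every $q\in\mathcal{P}$ and $\gamma>0$, there is a sequence of codes with $M_n\le N_n\coloneqq\lceil2^{n(R(q)+2\gamma)}\rceil$ and $q_n\to q$.
\end{lem}

{\it Proof:} For a pair of sequences, and for a nonempty codebook $\mathcal{B}\subseteq\mathcal{Y}^n$, define
\begin{align}
\Delta(x^n,y^n)&\coloneqq\max_{x,y}|P_{x^ny^n}(x,y)-q(x,y)|,\\
\Delta_{\mathcal{B}}(x^n)&\coloneqq\min_{y^n\in\mathcal{B}}\Delta(x^n,y^n).
\end{align}
Both take values in $[0,1]$.

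{\bf Generation of codebook}:\quad Start with any one word. As long as adding some word to $\mathcal{B}$ lowers $\mathbb{E}[\Delta_{\mathcal{B}}(X^n)]$ by more than $1/N_n$, add such a word. The expectation stays in $[0,1]$, so fewer than $N_n$ words are added. Thus the final codebook has $M_n\coloneqq|\mathcal{B}|\le N_n$. Adding a further word $y^n$ would lower $\Delta_{\mathcal{B}}(x^n)$ by
\begin{align}
G(x^n,y^n)\coloneqq\max\{\Delta_{\mathcal{B}}(x^n)-\Delta(x^n,y^n),\,0\},
\end{align}
so the stopping rule says that
\begin{align}
\mathbb{E}[G(X^n,y^n)]\le1/N_n\quad\text{for every }y^n\in\mathcal{Y}^n. \label{eq:stop}
\end{align}

{\bf Encoding and decoding}:\quad The encoder sends the first index of a word in $\mathcal{B}$ attaining $\Delta_{\mathcal{B}}(X^n)$. The decoder outputs that word.

{\bf Evaluation}:\quad Let $(X_i,\tilde Y_i)$, $1\le i\le n$, be independent pairs with distribution $q$, and let $q_Y$ be the second marginal of $q$. Let $\mathcal{F}_n$ be the set of pairs $(x^n,y^n)$ with
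\begin{align}
q^{\otimes n}(x^n,y^n)>2^{n(R(q)+\gamma)}\,p_X^{\otimes n}(x^n)\,q_Y^{\otimes n}(y^n), \label{eq:F}
\end{align}
where $\otimes n$ denotes the product distribution. Then
\begin{align}
&\max_{x,y}|q_n(x,y)-q(x,y)|\nonumber\\
&\stackrel{\rm(a)}{\le}\mathbb{E}[\Delta_{\mathcal{B}}(X^n)]\nonumber\\
&\stackrel{\rm(b)}{\le}\mathbb{E}[\Delta(X^n,\tilde Y^n)]+\mathbb{E}[G(X^n,\tilde Y^n)]\nonumber\\
&\stackrel{\rm(c)}{\le}\mathbb{E}[\Delta(X^n,\tilde Y^n)]+q^{\otimes n}(\mathcal{F}_n)\nonumber\\
&\qquad+2^{n(R(q)+\gamma)}\sum_{y^n}q_Y^{\otimes n}(y^n)\,\mathbb{E}[G(X^n,y^n)]\nonumber\\
&\stackrel{\rm(d)}{\le}\mathbb{E}[\Delta(X^n,\tilde Y^n)]+q^{\otimes n}(\mathcal{F}_n)+2^{-n\gamma}, \label{eq:eval}
\end{align}
where
\begin{itemize}
\item[(a)] uses \eqref{eq:qn}, the triangle inequality, and the encoding rule,
\item[(b)] holds because $\Delta_{\mathcal{B}}\le\Delta+G$ pointwise,
\item[(c)] uses $G\le1$ on $\mathcal{F}_n$, and $G\ge0$ together with the negation of \eqref{eq:F} outside $\mathcal{F}_n$,
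\item[(d)] uses \eqref{eq:stop}.
\end{itemize}
By the weak law of large numbers, the bounded variable $\Delta(X^n,\tilde Y^n)$ tends to $0$ in probability, so the first term of \eqref{eq:eval} tends to $0$. The second term equals
\begin{align}
\Pr\bigg\{\frac1n\sum_{i=1}^n\log\frac{q(X_i,\tilde Y_i)}{p_X(X_i)q_Y(\tilde Y_i)}>R(q)+\gamma\bigg\}.
\end{align}
The summands are i.i.d.\ and almost surely bounded, with mean $R(q)$, so this term tends to $0$ by the same law. Hence $q_n\to q$. \bx

\medskip
Now let $(R,D,E)$ satisfy \eqref{eq:member} for some $q\in\mathcal{P}$, and let $\epsilon>0$. Take the codes of Lemma~\ref{lem:code} with $\gamma=\epsilon/3$. By Lemma~\ref{lem:key} and continuity,
\begin{align}
\limsup_{n\to\infty}r_n&\le R(q)+2\gamma<R+\epsilon,\\
\lim_{n\to\infty}u_n&=D(q)<D+\epsilon,\\
\liminf_{n\to\infty}e_n&\ge E(q)+R(q)-\limsup_{n\to\infty}r_n\nonumber\\
&\ge E(q)-2\gamma>E-\epsilon.
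\end{align}
Thus \eqref{eq:ach} holds for all large $n$, and $\mathcal{S}^*(\mathcal{E})\subseteq\mathcal{C}(\mathcal{E})$. Theorem~\ref{thm:main} is proved. \bx

\subsection{Comparison with Earlier Proofs}

\begin{rem}
Without side information and binning, the proof in \cite{kc} has five steps. They fare as follows here.
\begin{enumerate}
\item The covering lemma, which is quoted in \cite{kc}, is replaced by Lemma~\ref{lem:code}, which is proved in full.
\item The joint typicality of $S^n$ with $X^n$ and the codeword is not needed. The exact identity \eqref{eq:law}, which the converse requires anyway, takes its place.
\item The bound on $H(X^n|S^n,J_n)$ through an error indicator and the size of a conditionally typical set \cite[Lemma~2]{kc} becomes \eqref{eq:second}. This repeats the converse step \eqref{eq:first} and has no error term.
\item No code has to be extracted from averages over a random ensemble.
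\item The converse needs no entropy calculation beyond Lemma~\ref{lem:key}. \bx
\end{enumerate}
\end{rem}

\begin{rem}
The proof in \cite{sy} uses a lower bound on the size of every trimmed encoding cell. Its derivation in \cite[Appendix~C]{sy} places a whole conditionally typical set inside each cell. This overlooks that a sequence typical with several codewords is assigned to only one of them. The present proof requires no bound on individual cells, and it confirms the theorem. \bx
\end{rem}

\section{Numerical Calculation}

A small example shows that either side of \eqref{eq:key} can hold with equality while the excess rate $r_n-R(q_n)$ is positive. Let $X$ be a uniform bit, and let $S$ be its output through a binary symmetric channel with crossover probability $\alpha$. Take $n=3$, let $J_3$ be the majority of the three source bits, and let $Y^3=(J_3,J_3,J_3)$.

Under $q_3$, the bits $X$ and $Y$ are uniform and differ with probability $1/4$. Writing $h$ for the binary entropy function, we have $E(q_3)=h(1/4+\alpha/2)$ and
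\begin{align}
r_3-R(q_3)=h(1/4)-2/3\approx0.1446.
\end{align}
Given $J_3$, the sequence $X^3$ is uniform on four words, which determines $e_3$ (Table~\ref{tbl:1}). At $\alpha=0$ we have $e_3=2/3$, and the right inequality is tight. At $\alpha=1/2$ we have $e_3=1$, and the left inequality is tight.

\begin{table}[htbp]
\centering
\caption{Privacy of the Majority Code of Length Three}
\label{tbl:1}
\begin{tabular}{|c|c|c|c|}\hline
$\alpha$ & $E(q_3)$ & $e_3$ & $E(q_3)-e_3$\\ \hline\hline
$0$ & 0.8113 & 0.6667 & 0.1446\\
$0.1$ & 0.8813 & 0.8476 & 0.0337\\
$0.5$ & 1.0000 & 1.0000 & 0.0000\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

For finite-alphabet memoryless sources, we have derived the unified expression of Shinohara and Yagi from one entropy inequality and one greedy construction. The inequality also explains why no coding step specific to privacy is needed. Any sequence of codes whose average joint type tends to $q$, and whose rate tends to $R(q)$, has privacy tending to $E(q)$. Since this condition does not mention $S$, the same codes work for every choice of private attributes at once. We have not considered side information at the decoder, and it would be interesting to know how far the argument extends to that setting.

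\end{document}
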